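\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Decentralized Tracking with ADMM when\\ Strong Convexity and Smoothness Take Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which patterns of time-varying curvature bounds allow the decentralized alternating direction method of multipliers (ADMM) to track a moving solution. Each node has its own bounds at each time, and no node need ever be strongly convex and smooth at once. We show that the worst-case contraction over any time window is exponential in an explicit conductance built from the bounds. The upper estimate always holds. The matching lower estimate holds for nondegenerate bounds when the dimension is at least three times the number of nodes. This gives the worst-case tracking error up to constant factors. If strong convexity and smoothness return together every $T$ steps, that error is of order $T$. If they alternate, it is of order $T^2$.
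\end{abstract}

\section{Introduction}
We study a network of $n$ nodes that runs one ADMM iteration per time step $k$ on the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ \sum_{i=1}^n f_i(x,\theta_k).
\end{equation}
Only node $i$ has access to the convex function $f_i$. The parameter $\theta_k$ moves the solution and also changes the curvature.

Ling and Ribeiro \cite{ling}, building on the static analysis in \cite{shi}, bounded the tracking error when all $f_i$ are uniformly strongly convex and smooth. Maros and Jald\'en \cite{maros} showed that both properties may be lost from time to time. They obtain mean square tracking when $\theta_k$ is a geometrically ergodic Markov chain, the increments of the solution have four moments, and the chain keeps returning to a set where \emph{all} nodes have \emph{both} properties. Simonetto \cite{simonetto} bounds fixed-point residuals without curvature, and Bastianello et al.\ \cite{bastianello} bound the distance to the solutions under a metric subregularity condition imposed at every step. All these distance bounds come from single steps that contract. For static problems, strong convexity of the sum suffices when all nodes are smooth \cite{qlinear}, while node-specific nonsmooth terms can rule out linear convergence \cite{alghunaim}.

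The model of \cite{maros} raises a question that single steps cannot answer. What if strong convexity and smoothness both keep returning, but never together? In least squares, for example, a sensor may alternate between full-rank measurements with no bound on their gain and bounded measurements with no guarantee on their rank. Then no step has a worst-case contraction factor below one.

Strong convexity damps the primal error, and smoothness damps the dual error. When the two take turns, suitably oriented Hessians can rotate the error so that it is dual whenever the primal part is damped, and conversely. A quarter turn in $T$ steps loses only a fraction of order $1/T$ of the error. We show that the cost of the best such evasion, a quadratic minimum that we call conductance, determines the worst-case contraction for arbitrary node-wise curvature bounds. It yields necessary and sufficient conditions for convergence and for tracking. It also extends the mean square guarantee of \cite{maros}: one occasionally strongly convex node, $n-1$ occasionally smooth nodes and any moment above two suffice.

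Several ideas come from other areas. The ADMM error obeys a discretized oscillator equation with variable damping. Stability under such damping is studied in \cite{artstein,sugie}, and intermittent damping with upper and lower bounds on common intervals in \cite{hatvani}. The closest result in spirit is that of Chitour, Mason and Prandi \cite{chitour}, who find the worst decay of persistently excited gradient flows by steering the direction of the state. Nearly lossless steering by slowly turning projections is known from quantum measurement \cite{aharonov}. Our use of Gram matrices is borrowed from performance estimation \cite{taylor}.

Section \ref{sec:form} sets up the model and defines the conductance. Section \ref{sec:main} states the results and derives them from four lemmas, which are proved in the appendices. Section \ref{sec:ex} works out examples, and Section \ref{sec:conc} concludes.

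\section{Problem Formulation}\label{sec:form}
\begin{assumption}[Network]\label{as:net}
The graph is undirected and connected, has no loops, and has $n\ge2$ nodes.
\end{assumption}
Represent each edge by one or both of its orientations, giving $m$ arcs with source and destination matrices $A_s,A_d\in\{0,1\}^{m\times n}$. Matrices act blockwise on vectors with entries in $\R^p$. Put
\[
M=\tfrac12(A_s+A_d),\quad N=\tfrac12(A_s-A_d),\quad D=M^TM+N^TN,\quad W=M^TM-N^TN.
\]
Then $D$ is diagonal and positive, with $\one^TD\one=m$. The entry $W_{ij}$ is positive when $i$ and $j$ are neighbors and is zero otherwise.

With local copies $x=(x_1,\dots,x_n)$, problem \eqref{eq:problem} becomes the minimization of $f(x,\theta_k)=\sum_if_i(x_i,\theta_k)$ subject to $A_sx=z=A_dx$. As in \cite{ling,maros}, we apply ADMM with step-size $\rho>0$ and multipliers $(\alpha,-\alpha)$. We measure $f$ in units of $2\rho$ and $\alpha$ in units of $\rho$, so that the algorithm reads
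\begin{equation}\label{eq:admm}
\begin{aligned}
x(k)&=\arg\min_x\ f(x,\theta_k)+\ip{\alpha(k-1)}{Nx}+\tfrac12\|Mx-z(k-1)\|^2+\tfrac12\|Nx\|^2,\\
z(k)&=Mx(k),\qquad \alpha(k)=\alpha(k-1)+Nx(k).
\end{aligned}
\end{equation}
The state $u=(z,\alpha)$ starts, and hence stays, in $\mathcal U=\R^{mp}\times\operatorname{range}N$. Its Euclidean norm is a multiple of the $\mathbf G$-norm of \cite{maros}.

\begin{assumption}[Curvature schedule]\label{as:curv}
Each $f_i(\cdot,\theta_k)$ is differentiable and $\mu_{i,k}$-strongly convex, with $L_{i,k}$-Lipschitz gradient. Here $\mu_{i,k}\in[0,\infty)$, $L_{i,k}\in(0,\infty]$ and $\mu_{i,k}\le L_{i,k}$. Problem \eqref{eq:problem} has a solution for every $k$.
\end{assumption}
We fix the schedule $(\mu_{i,k},L_{i,k})$ and call such objectives \emph{admissible}. The pair $(0,\infty)$ requires only convexity and differentiability. Select solutions $x^\star(k)$, copied to all nodes, and define $u^\star(k)\in\mathcal U$ by $z^\star=Mx^\star$ and $N^T\alpha^\star=-\nabla f(x^\star,\theta_k)$. The tracking error and the drift are
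\[
\tilde u(k)=u(k)-u^\star(k),\qquad d(k)=u^\star(k-1)-u^\star(k).
\]
The drift lies in the subspace $\mathcal V\subseteq\mathcal U$ on which all blocks of $z$ agree.

Assumptions \ref{as:net} and \ref{as:curv} hold throughout. The next one is used only for lower bounds.
\begin{assumption}[Nondegeneracy]\label{as:rich}
We have $p\ge3n$, and there is $B\ge1$ with $\mu_{i,k}\le B$ and $L_{i,k}-\mu_{i,k}\ge1/B$ for all $i,k$.
\end{assumption}

An error can persist in two ways. All nodes may agree on a wrong point, or two nonsmooth nodes may pull against each other with wrong multipliers. Accordingly, let the set $\mathcal H$ of \emph{modes} consist of a symbol $0$ and all unordered pairs $ij$ of distinct nodes, adjacent or not. Define the \emph{damping} of each mode by
\[
\kappa_0(k)=\max_i a_{i,k},\qquad \kappa_{ij}(k)=b_{i,k}+b_{j,k},
\]
where $a_{i,k}=\min\{\mu_{i,k},1\}$ and $b_{i,k}=\min\{1/L_{i,k},1\}$. We write $\Delta\psi(k)=\psi(k)-\psi(k-1)$. A \emph{window} is a finite interval of positive integers.

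\begin{definition}[Conductance]
The conductance of the window $I=[s,t]$ is
\begin{equation}\label{eq:G}
G(I)=\min\ \sum_{k=s+1}^t\|\Delta\psi(k)\|^2+\sum_{k=s}^t\sum_{h\in\mathcal H}\kappa_h(k)\psi_h(k)^2,
\end{equation}
where the minimum is over $\psi:I\to\R^{\mathcal H}$ with $\sum_h\psi_h(k)=1$ for all $k$.
\end{definition}
For $n=2$ this is the effective conductance of a ladder of resistors. Consecutive times are joined with conductance $2$, and time $k$ is joined to two terminals with conductances $\kappa_0(k)$ and $\kappa_{12}(k)$. In general $G(I)=0$ if some $\kappa_h$ vanishes on $I$. Otherwise Lagrange multipliers give a parallel sum \cite{anderson},
\[
G(I)=\one^T\Big(\sum_{h\in\mathcal H}(P_I+\operatorname{diag}\kappa_h)^{-1}\Big)^{-1}\one,
\]
where $P_I$ is the Laplacian of the path $I$. Restricting a minimizer shows that $G$ is \emph{superadditive}: $G(I)\ge\sum_jG(I_j)$ for disjoint windows $I_j\subseteq I$.

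\section{Main Result and Proof}\label{sec:main}
For $I=[s,t]$, let $\Lambda(I)$ be the supremum of $\|u(t)-u^\star\|/\|u(s-1)-u^\star\|$ over initial states and over admissible objectives with a common solution $u^\star$ on $I$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on the graph and, where Assumption \ref{as:rich} is used, on $B$.

\begin{theorem}\label{th:main}
For every schedule and every window $I$,
\begin{equation}\label{eq:upper}
\Lambda(I)\le e^{-cG(I)}.
\end{equation}
Under Assumption \ref{as:rich},
\begin{equation}\label{eq:lower}
\Lambda(I)\ge e^{-C(1+G(I))}.
\end{equation}
Under the same assumption, ADMM converges to $u^\star$ from every initial state, for every admissible sequence with a common solution $u^\star$, if and only if $G([1,K])\to\infty$.
\end{theorem}

For moving solutions, let $\Gamma$ be the supremum of $\|\tilde u(K)\|$ over $K$ and over admissible sequences with $\tilde u(0)=0$ and $\|d(k)\|\le1$ for all $k$. Define the \emph{memory} of the schedule as
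\[
\tau=\sup\{|I|:G(I)\le1\}.
\]
Taking $\psi_0=1$ on a single time shows that $\tau\ge1$.

\begin{theorem}\label{th:track}
We have $\Gamma\le C\tau$, and under Assumption \ref{as:rich} also $\Gamma\ge c\tau$. Let $\underline\kappa(I)=\min_h\sum_{k\in I}\kappa_h(k)$. Then $\tau<\infty$ if and only if there is a $T$ with $\underline\kappa(I)\ge1$ for all windows of length $T$. In that case $\tau\le CT^2$.
\end{theorem}
In words, every long window must contain some strong convexity at one node and some smoothness at all nodes but one. The nodes involved may change from window to window.

For the stochastic statement, let $\Theta_k$ be stationary, with $\mu_{i,k}=\mu_i(\Theta_k)$ and $L_{i,k}=L_i(\Theta_k)$ for measurable $\mu_i,L_i$. Let $\operatorname{mix}(j)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over events determined by a past and a future that are $j$ steps apart.

\begin{theorem}\label{th:random}
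Suppose that $\operatorname{mix}(j)$ decays faster than every power of $j$, and that
\begin{equation}\label{eq:cond}
P(\mu_{i,k}>0)>0\ \text{ for some } i,\qquad P(L_{i,k}<\infty)>0\ \text{ for all but at most one } i.
\end{equation}
If $\E\|\tilde u(0)\|^2<\infty$, then for every $q>2$,
\[
\limsup_{K\to\infty}\E\|\tilde u(K)\|^2\le C_q\sup_k\big(\E\|d(k)\|^q\big)^{2/q},
\]
where $C_q<\infty$ depends on $q$, the graph and the law of the schedule. If \eqref{eq:cond} fails, then almost surely $G(I)=0$ for every $I$.
\end{theorem}
Stationary geometrically ergodic Markov chains have exponentially decaying mixing coefficients \cite{bradley}, so this covers the model of \cite{maros}.

\subsection{Proof of Theorem \ref{th:main}}
Call $H=\operatorname{diag}(H_1,\dots,H_n)$ admissible at time $k$ if its blocks are symmetric and $\mu_{i,k}I\preceq H_i\preceq L_{i,k}I$. Define a linear map on $\mathcal U$ by
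\begin{equation}\label{eq:Phi}
\Phi(H)(z,\alpha)=(Mx,\alpha+Nx),\qquad x=(H+D)^{-1}(M^Tz-N^T\alpha).
\end{equation}
Write $u^+=\Phi(H)u$ and $g=Hx$. Then $g=-N^T\alpha^+-M^T(z^+-z)$, so $\ip xg=-\ip{u^+}{u^+-u}$. This gives the standard identity (cf.\ \cite{shi})
\begin{equation}\label{eq:energy}
\|u\|^2-\|u^+\|^2=\|u^+-u\|^2+2\sum_i\ip{x_i}{g_i}.
\end{equation}

\begin{lemma}\label{le:linear}
(i) For admissible objectives there are admissible $H_k$ with
\begin{equation}\label{eq:error}
\tilde u(k)=\Phi(H_k)\big(\tilde u(k-1)+d(k)\big).
\end{equation}
Every choice of admissible $H_k$ and of $d(k)\in\mathcal V$ arises from admissible quadratics.

(ii) If $0\le\mu<L\le\infty$ and $\ip{g-\mu x}{x-g/L}>0$, then $g=Hx$ for a symmetric positive definite $H$ with $\mu I\preceq H\preceq LI$.
\end{lemma}

\begin{lemma}\label{le:upper}
If $u(k)=\Phi(H_k)u(k-1)$ on $[s,t]$ with admissible $H_k$, and $u(t)\ne0$, then
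\[
G([s,t])\le C\log\big(\|u(s-1)\|/\|u(t)\|\big).
\]
\end{lemma}
Both lemmas are proved in Appendix \ref{ap:upper}. The first shows that $\Lambda([s,t])=\sup\|\Phi(H_t)\cdots\Phi(H_s)\|$, and the second then gives \eqref{eq:upper}.

For the lower bound we impose Assumption \ref{as:rich}. We construct a trajectory first and find the Hessians afterwards. The difficulty is that the curvature bounds must hold at each node separately.

A \emph{signal} is any sequence $x(k)=(x_1(k),\dots,x_n(k))$, $k\in\mathbb Z$, that vanishes for $k<0$ and has entries in a Euclidean space of any finite dimension. Associate with it
\begin{equation}\label{eq:signal}
\eta(k)=\sum_{j\le k}x(j),\qquad u(k)=(Mx(k),N\eta(k)),\qquad g(k)=-N^TN\eta(k)-M^TM\Delta x(k).
\end{equation}
The last equation is equivalent to
\begin{equation}\label{eq:step}
g(k)+Dx(k)=M^TMx(k-1)-N^TN\eta(k-1).
\end{equation}
Hence $g(k)=Hx(k)$ implies $u(k)=\Phi(H)u(k-1)$. For $k\ge1$, the \emph{slack} at node $i$ is
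\[
\sigma_{i,k}=\ip{g_i(k)-\mu_{i,k}x_i(k)}{x_i(k)-g_i(k)/L_{i,k}}.
\]
By Lemma \ref{le:linear}(ii), a signal with positive slacks is an ADMM trajectory for admissible quadratics whose unique solution is $u^\star=0$.

Scaling a signal by $\sqrt r$ multiplies its slacks and $\|u(k)\|^2$ by $r$. \emph{Stacking} signals in orthogonal coordinates adds these quantities. A deficit in one signal can therefore be covered by a surplus in another. For $1\le s\le t$, let $R(s,t)$ be the supremum of those $r\ge0$ for which some signal vanishing before time $s$ has
\[
\sigma_{i,k}\ge r\ind_{k=t}-\ind_{k=s}\quad\text{for all }i,k.
\]
This is the rate at which slack can be carried from time $s$ to time $t$. The zero signal gives $R(s,s)\ge1$, and stacking gives $R(s,t)\ge R(s,k)R(k,t)$.

\begin{lemma}\label{le:relay}
(i) For every node $i$ and time $s\ge0$ there is a scalar signal, called an \emph{impulse}, that vanishes before $s$ and has $\|u(s)\|^2=D_{ii}$. Its slacks are at least $-C$ at $(i,s)$, nonnegative elsewhere, and at least $c$ at $(j,s+1)$ and $(j,s+2)$ for all neighbors $j$ of $i$.

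(ii) $R(s,s+1)\ge c$.

(iii) There is a constant $c_1>0$ such that for every $i$ and $s\ge1$ some signal vanishing before $s$ has $\sigma_{j,k}\ge c_1\ind_{k=s+n}-\ind_{(j,k)=(i,s)}$ for all $j,k$.
\end{lemma}

\begin{lemma}\label{le:transport}
There are constants $\delta,c>0$ such that $G([s,t])\le\delta$ implies $R(s,t)\ge c$, however long the window is.
\end{lemma}
These lemmas are proved in Appendices \ref{ap:relay} and \ref{ap:transport}.

After a time shift, take $I=[1,K]$. Cut $I$ into consecutive blocks, closing each block as soon as its conductance exceeds $\delta$. By superadditivity there are at most $1+G(I)/\delta$ blocks. A block without its last point is empty or has conductance at most $\delta$. Lemmas \ref{le:relay}(ii) and \ref{le:transport} therefore give
\begin{equation}\label{eq:R}
R(1,K)\ge e^{-C(1+G(I))}.
\end{equation}

Stack the $n$ impulses at time $0$. The result has $\|u(0)\|^2=m$, slack at least $c$ at every node at time $1$, and nonnegative slack afterwards. Carry half of this surplus to time $K$ and use it to cover a scaled impulse there. This makes $\|u(K)\|^2\ge cR(1,K)$. Also carry a fraction $2^{-k-1}$ of the surplus to each time $k\le K$. By Lemma \ref{le:relay}(ii), the slacks at time $k$ then exceed a positive number independent of $K$. None of these additions changes $u(0)$.

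It remains to reduce the dimension. The slacks at time $k$ and $\|u(k)\|$ depend only on the Gram matrix of the $3n$ vectors $\eta_i(k),\eta_i(k-1),\eta_i(k-2)$. Suppose the last $2n$ have been copied isometrically into $\R^{3n}$. This isometry extends to the span of all $3n$ vectors, and so defines copies of the $\eta_i(k)$. Induction on $k$ produces a signal in $\R^{3n}\subseteq\R^p$ with the same slacks and norms. Thus $\Lambda(I)^2\ge cR(1,K)$, and \eqref{eq:R} proves \eqref{eq:lower}.

If $G([1,K])\to\infty$, convergence follows from \eqref{eq:upper}. Otherwise $G([1,K])$ is bounded, being nondecreasing. By \eqref{eq:energy}, the signals just constructed then satisfy $c\le\|u(k)\|^2\le m$ for $0\le k\le K$. Their entries up to time $K$ are uniformly bounded, because $\ip{x}{Dx}=\|z\|^2+\|\Delta\alpha\|^2$. A diagonal subsequence as $K\to\infty$ converges to a signal with positive slacks and $\|u(k)\|^2\ge c$ for all $k\ge0$. This is an ADMM trajectory that does not converge to $u^\star=0$. \hfill$\square$

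\subsection{Proof of Theorem \ref{th:track}}
Unrolling \eqref{eq:error} and using \eqref{eq:upper} gives
\begin{equation}\label{eq:unroll}
\|\tilde u(K)\|\le e^{-cG([1,K])}\|\tilde u(0)\|+\sum_{k=1}^Ke^{-cG([k,K])}\|d(k)\|.
\end{equation}
If $\tau<\infty$, superadditivity gives $G(I)\ge\lfloor|I|/(\tau+1)\rfloor$. Hence $\Gamma\le C\tau$.

For the lower bound, let $I=[s,t]$ have $G(I)\le1$. By \eqref{eq:lower} there are admissible $H_k$ and a unit vector $w_{t+1}\in\mathcal U$ such that the vectors $w_k=\Phi(H_k)^Tw_{k+1}$ satisfy $\|w_s\|\ge c$. Formula \eqref{eq:Phi} shows that $\Phi(H)^T=S\Phi(H)S$, where $S(z,\alpha)=(z,-\alpha)$. So $Sw_k$ is an ADMM trajectory in reversed time, and \eqref{eq:energy} gives
\[
c\le\|w_k\|\le1,\qquad \sum_{k\in I}\|w_k-w_{k+1}\|^2\le1.
\]
The $z$-part of $w_k$ has the form $Mx$ with $\|Nx\|\le\|w_k-w_{k+1}\|$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Connectivity yields $\|w_k-\Pi w_k\|\le C\|w_k-w_{k+1}\|$. Choose $d(k)=\Pi w_k$ on $I$ and $d(k)=0$ earlier. Then
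\[
\Gamma\ge\ip{w_{t+1}}{\tilde u(t)}=\sum_{k\in I}\|\Pi w_k\|^2\ge c|I|-C.
\]
Also $\Gamma\ge c$, as one step with $H_i=\mu_{i,1}I$ and a unit drift in $z$ shows. Together these give $\Gamma\ge c\tau$.

For the last assertions we claim that
\begin{equation}\label{eq:window}
\frac{\min\{\underline\kappa(I),1/|I|\}}{4|\mathcal H|^2}\le G(I)\le\underline\kappa(I).
\end{equation}
The upper bound comes from a constant $\psi$ supported on one mode. For the lower bound, pick $h$ with $\psi_h(s)\ge1/|\mathcal H|$. If $\psi_h\ge1/(2|\mathcal H|)$ throughout $I$, use the second sum in \eqref{eq:G}. Otherwise apply the Cauchy--Schwarz inequality to the first.

If $\tau<\infty$, then \eqref{eq:window} shows that $T=\tau+1$ works. Conversely, $\underline\kappa\ge1$ gives $G\ge c/T$ on all windows of length $T$, and superadditivity gives $\tau\le CT^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:random}}
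Condition \eqref{eq:cond} says exactly that $P(\kappa_h(k)>0)>0$ for every mode $h$. If it fails, some $\kappa_h$ vanishes identically almost surely, and so does $G$.

If it holds, ergodicity (a consequence of mixing) and \eqref{eq:window} give a $T$ with $\gamma=\E e^{-cG([1,T])}<1$. Let $J=\lfloor\sqrt{|I|}\rfloor>T$. The window $I$ contains $J$ windows of length $T$ whose starting points are $J$ apart. For $[0,1]$-valued variables separated by $j$ steps, the covariance is at most $\operatorname{mix}(j)$, as one sees by integrating over level sets. Superadditivity and induction therefore give
\[
\E e^{-cG(I)}\le\gamma^J+J\operatorname{mix}(J-T).
\]
This decays faster than every power of $|I|$. With $1/r=1/2-1/q$, H\"older's inequality bounds the $L^2$ norm of the $k$th summand in \eqref{eq:unroll} by
\[
\big(\E e^{-cG([k,K])}\big)^{1/r}\big(\E\|d(k)\|^q\big)^{1/q}.
\]
The first factors have a sum bounded uniformly in $K$. The initial term in \eqref{eq:unroll} tends to zero in $L^2$ by dominated convergence. Minkowski's inequality completes the proof. \hfill$\square$

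\section{Examples}\label{sec:ex}
Let all nodes share one schedule, equal to $(\mu,L)=(0,\infty)$ except at times $t_1<t_2<\cdots$. In the first two examples take $p\ge3n$.

\emph{Simultaneous returns.} Let $(\mu,L)=(1,2)$ at every $t_j$. By \eqref{eq:window} and superadditivity, $G(I)$ is comparable to the number of $t_j$ in $I$. ADMM converges to a common solution however sparse the returns are. For $t_j=jT$ we get $\Gamma\asymp T$.

\emph{Alternating returns.} Let $(\mu,L)=(1,\infty)$ for odd $j$ and $(0,1)$ for even $j$. Then
\[
G([1,t_J])\asymp\sum_{j<J}\frac1{t_{j+1}-t_j}.
\]
For the upper bound, interpolate $\psi_0$ linearly between the value $0$ at odd returns and $1$ at even returns, and put $\psi_{12}=1-\psi_0$. For the lower bound, apply \eqref{eq:window} to each $[t_j,t_{j+1}]$ and sum over odd and even $j$ separately.

Convergence is therefore guaranteed exactly when $\sum_j(t_{j+1}-t_j)^{-1}=\infty$. It is guaranteed for $t_j=j^2$, but can fail for $t_j=\lceil j^{2+\varepsilon}\rceil$, although every mode receives infinite total damping. For $t_j=jT$ the same estimates apply to every run of returns and give $\Gamma\asymp T^2$.

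\emph{An explicit trajectory.} Take $n=p=2$, one arc, and alternating returns at $t_j=jT$ with $T\ge2$. Here $x_{1,2}=z\pm\Delta\alpha$ and $g_{1,2}=-(\Delta z\pm\alpha)/2$. With $\phi=\pi/(2T)$, $0<\varepsilon<1/2$ and $r=\cos\phi/(1+\varepsilon)$, put
\[
z(k)=r^k(\cos k\phi,0),\qquad\alpha(k)=r^k(0,\sin k\phi).
\]
Then $\ip{x_i}{g_i}=r^{2k}\varepsilon/2$. At odd returns $\|x_i\|=r^k\varepsilon$, and at even returns $\|g_i\|=r^k\varepsilon/2$. All slacks are positive, so letting $\varepsilon\to0$ gives $\Lambda([1,K])\ge\cos^K(\pi/(2T))$. The limit is the spiral of Douglas--Rachford splitting on two lines \cite{bauschke}, timed to miss every return.

\emph{Scalar problems.} The lower bound needs some condition on $p$. For $p=1$ and alternating returns, $\Lambda([t_j,t_{j+1}])\le1-c$ for every gap, so $\Gamma\le CT$ when $t_j=jT$.

Indeed, suppose a unit state loses at most $\varepsilon^2$ of its squared norm on this window. By \eqref{eq:energy} and \eqref{eq:compare} below, it moves by at most $\varepsilon$ per step, with $\|z\|\le C\varepsilon$ at one end and $\|\alpha\|\le C\varepsilon$ at the other. For small $\varepsilon$, both norms exceed $1/2$ at some time. There all $|x_i|\ge c$ and some $|g_i|\ge c$. For scalars $x_ig_i=|x_i||g_i|$, so \eqref{eq:energy} forces $\varepsilon\ge c$.

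\section{Conclusion and Further Work}\label{sec:conc}
ADMM can track even when strong convexity and smoothness never occur together, and a conductance measures the cost of their separation. Our estimates match up to constants, whose dependence on the graph we have not optimized. Whether \eqref{eq:lower} holds for all nondegenerate schedules when $2\le p<3n$ remains open. It would also be useful to allow matrix-valued curvature bounds, which would cover objectives that are strongly convex only in sum.

\appendices
\section{Proofs of Lemmas \ref{le:linear} and \ref{le:upper}}\label{ap:upper}
\begin{proof}[Proof of Lemma \ref{le:linear}]
Given $x,g\in\R^p$, put $y=g-\mu x$. If $y=0$, take $H=\mu I$. If
\begin{equation}\label{eq:sector}
\ip xy>0\quad\text{and}\quad\|y\|^2\le(L-\mu)\ip xy,
\end{equation}
take $H=\mu I+yy^T/\ip xy$. In both cases $Hx=g$ and $\mu I\preceq H\preceq LI$. The hypothesis of (ii) implies \eqref{eq:sector}, and it survives a small increase of $\mu$. This proves (ii).

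For (i), let $x$ be the difference of two points and $g$ the difference of the gradients of $f_i$ there. Then $y$ is the gradient difference of the convex function $F=f_i-\mu\|\cdot\|^2/2$. If $\ip xy=0$, both Bregman divergences of $F$ between the two points vanish, and differentiability forces $y=0$. Otherwise \eqref{eq:sector} holds, by cocoercivity when $L<\infty$.

So $\nabla f(x(k),\theta_k)-\nabla f(x^\star(k),\theta_k)=H_k(x(k)-x^\star(k))$ with $H_k$ admissible. The optimality condition in \eqref{eq:admm} is $\nabla f(x(k),\theta_k)+Dx(k)=M^Tz(k-1)-N^T\alpha(k-1)$. Subtracting the same relation at $u^\star(k)$ gives \eqref{eq:error}. Conversely, any $u^\star(k)\in\mathcal V$ and any admissible $H_k$ are realized by
\[
f(x,\theta_k)=\tfrac12\ip{x-x^\star(k)}{H_k(x-x^\star(k))}-\ip{N^T\alpha^\star(k)}{x}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:upper}]
Put $\ell_k=\|u(k-1)\|^2-\|u(k)\|^2$ and $y=-N^T\alpha(k)$. Admissibility gives $\ip{x_i}{g_i}\ge\max\{a_{i,k}\|x_i\|^2,b_{i,k}\|g_i\|^2\}$. By \eqref{eq:energy}, both of these quantities and $\|\Delta u\|^2$ are at most $\ell_k$.

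Since $Nx=\Delta\alpha$ and the graph is connected, $\|x_i-x_j\|\le C\|\Delta u\|$ for all $i,j$. Together with $z=Mx$ and $g=y-M^T\Delta z$, this gives for every $i$
\begin{equation}\label{eq:compare}
\|z\|\le C(\|x_i\|+\|\Delta u\|),\qquad\|y_i\|\le\|g_i\|+C\|\Delta u\|.
\end{equation}
Define $\varphi_0=\|z\|$ and $\varphi_{ij}=\min\{\|y_i\|,\|y_j\|\}$. By \eqref{eq:compare}, $\sum_h\kappa_h\varphi_h^2\le C\ell_k$. As $\varphi$ is a Lipschitz function of $u$, also $\|\Delta\varphi\|^2\le C\ell_k$.

The $y_i$ sum to zero, so the second largest of their norms is at least $1/(n-1)$ times the largest. Moreover $\|y\|\ge c\|\alpha\|$ on $\operatorname{range}N$. Hence $\|\varphi\|_1\ge c\|u\|$.

Now use $\psi=\varphi/\|\varphi\|_1$ in \eqref{eq:G}. In any norm,
\begin{equation}\label{eq:normalize}
\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|.
\end{equation}
So the terms of \eqref{eq:G} at time $k$ total at most $C\ell_k/\|u(k)\|^2$. They also total at most $4$, since $\psi$ is a probability vector. They are therefore bounded by
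\[
C\log\big(1+\ell_k/\|u(k)\|^2\big)=2C\log\big(\|u(k-1)\|/\|u(k)\|\big).
\]
Summing over $k$ proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{le:relay}}\label{ap:relay}
Let $\nu_k=\operatorname{diag}_i(\mu_{i,k}+1/(2B))$. Say that a signal \emph{coasts} at time $k$ if $g(k)=\nu_kx(k)$. By \eqref{eq:step}, every signal can be continued by coasting. Assumption \ref{as:rich} bounds $\nu_k$ and gives $\sigma_{i,k}\ge c\|x_i(k)\|^2$ at coasting times.

For (i), set $x(s)=e_i$, the $i$th unit vector, and coast afterwards. Then $g(s)=-De_i$, so at time $s$ only node $i$ has nonzero slack, and that slack is at least $-C$. By \eqref{eq:step},
\[
(\nu_{s+1}+D)x(s+1)=We_i,\qquad(\nu_{s+2}+D)x(s+2)=Wx(s+1)-N^TNe_i.
\]
Thus $x(s+1)$ is entrywise nonnegative. For a neighbor $j$ of $i$ we have $-(N^TN)_{ji}=W_{ji}/2>0$. So $x_j(s+1)\ge c$ and $x_j(s+2)\ge c$, which proves (i).

Stacking the impulses of all nodes and rescaling proves (ii).

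For (iii), note that any node $j$ is reached from $i$ by a walk of length $n-1$ or $n$: take a shortest path and add back-and-forth steps. By (i), slack can be passed across an edge, with a constant loss factor, in either one or two time steps. Stacking scaled impulses along the walk, with at most one two-step passage, delivers slack at least $c$ to $(j,s+n)$ at unit cost at $(i,s)$. Stack these signals over $j$ and scale by $n^{-1/2}$. \hfill$\square$

\section{Proof of Lemma \ref{le:transport}}\label{ap:transport}
By Lemma \ref{le:relay}(ii) we may assume $t>s+n$. We make a signal follow a minimizer of \eqref{eq:G} while slowly shrinking. The released energy is collected at one node, and is then relayed to cover second-order deficits at all nodes. The constants below do not depend on $\delta\le1$, which is fixed at the end.

\emph{Step 1: a path with a hub.} Take a minimizer $\psi$ of \eqref{eq:G} and replace $\psi_h$ by $|\psi_h|/\|\psi\|_1$. Since $\|\psi\|_1\ge1$, \eqref{eq:normalize} shows that the new path has cost at most $C\delta$.

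For each pair $h=ij$ with $i<j$, put $\chi^h=e_i-e_j$. Choose $y^h\in\R^n$ with $N^TNy^h=\chi^h$, and let $m_h=\ip{\chi^h}{y^h}>0$. Put $m_0=m$ and $\|v\|_*^2=\sum_hm_hv_h^2$. Writing $h\ni i$ for the pairs that contain $i$, define
\[
\xi_i=\sum_{h\ni i}\psi_h\le1,\qquad\bar v_0=\psi_0,\qquad\bar v_{ij}=\xi_i\xi_j,\qquad v=\bar v/\|\bar v\|_*.
\]
We have $\bar v_h\ge\psi_h^2$, so $\|\bar v\|_*\ge c$ and $v$ is a Lipschitz function of $\psi$. Also
\[
\kappa_{ij}\bar v_{ij}^2\le b_{i,k}\xi_i^2+b_{j,k}\xi_j^2,\qquad b_{i,k}\xi_i^2\le n\sum_{h\ni i}\kappa_h\psi_h^2.
\]
Therefore the numbers $\epsilon_k\ge0$ defined for $s<k\le t$ by
\begin{equation}\label{eq:eps}
\epsilon_k^2=\|\Delta v(k)\|^2+\sum_h\kappa_h(k)v_h(k)^2
\end{equation}
satisfy $\sum_k\epsilon_k^2\le C\delta$. Let the \emph{hub} $o=o(k)$ be a node that maximizes $\xi_i(k)$. Then
\begin{equation}\label{eq:hub}
\sum_{h\ni i}v_h\le n\,v_{io}\qquad(i\ne o).
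\end{equation}

Let $\omega_{s+1},\dots,\omega_t\ge0$ have sum at most $1/2$; they are chosen in Step 5. Put
\[
w(k)=\Big(1-\sum_{j=s+1}^k\omega_j\Big)^{1/2}v(k),\qquad\zeta_k=\epsilon_k+\omega_k.
\]
Then $\|\Delta w(k)\|\le C\zeta_k$ and $\|w(k-1)\|_*^2-\|w(k)\|_*^2=\omega_k$.

\emph{Step 2: the signal.} We stack one scalar signal $x^h$ for each mode. Each vanishes before $s$ and coasts after $t$. For a pair $h$, set
\[
x^h(s)=-w_h(s)y^h,\qquad x^h(k)=\gamma_h(k)\one-\Delta w_h(k)y^h\quad(s<k\le t),
\]
with scalars $\gamma_h(k)$ still free. By \eqref{eq:signal},
\begin{equation}\label{eq:pair}
g^h(k)=w_h(k)\chi^h-M^TM\Delta x^h(k)\qquad(s\le k\le t).
\end{equation}
For the mode $0$, set $x^0(s)=w_0(s)\one$. For $s<k\le t$ we prescribe $g^0(k)$, subject to
\begin{equation}\label{eq:momentum}
\one^Tg^0(k)=-m\,\Delta w_0(k),
\end{equation}
and let \eqref{eq:step} determine $x^0(k)$.

\emph{Step 3: first-order balance.} At a time $k\in(s,t]$, define
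\[
Q_i=w_0g_i^0+\sum_{h\ni i}w_h\chi_i^hx_i^h.
\]
Whatever the free parameters are,
\begin{equation}\label{eq:total}
\sum_iQ_i=-\sum_hm_hw_h\Delta w_h=\tfrac12\omega_k-\tfrac12\|\Delta w\|_*^2.
\end{equation}
Start from $g^0=-\Delta w_0D\one$ and $\gamma_h=0$. By \eqref{eq:hub}, $|Q_i|\le C\zeta_k\max\{w_0,w_{io}\}$ for $i\ne o$.

Adding $a(e_i-e_o)$ to $g^0$ preserves \eqref{eq:momentum} and changes $(Q_i,Q_o)$ by $aw_0(1,-1)$. Setting $\gamma_{io}=a$ changes the same pair by $\pm aw_{io}(1,-1)$. Neither operation changes any other $Q_j$. For each $i\ne o$, use the operation with the larger coefficient to make $Q_i=0$. If both coefficients vanish, $Q_i$ is already zero. In view of \eqref{eq:total}, we obtain
\begin{equation}\label{eq:balanced}
\|g^0(k)\|+\sum_{h\ne0}\|x^h(k)\|\le C\zeta_k,\qquad Q_i\ge\tfrac12\omega_k\ind_{i=o(k)}-C\zeta_k^2.
\end{equation}

\emph{Step 4: the remainder is of second order.} Take a $D$-orthogonal basis of vectors $\phi$ with $N^TN\phi=\lambda D\phi$. Here $0\le\lambda\le1$, and $\lambda=0$ only for $\phi=\one$. Expand $\eta^0=\sum_\phi\eta_\phi\phi$ and $g^0=\sum_\phi g_\phi D\phi$. Equation \eqref{eq:signal} becomes
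\[
\eta_\phi(k)=2(1-\lambda)\eta_\phi(k-1)-(1-\lambda)\eta_\phi(k-2)-g_\phi(k).
\]
For $\lambda=0$, this and \eqref{eq:momentum} show that the coefficient of $\one$ in $x^0(k)$ is $w_0(k)$. For $\lambda>0$, we have $\eta_\phi(k)=0$ for $k\le s$, and both characteristic roots have modulus $\sqrt{1-\lambda}<1$. Hence there is $\beta\in[1/2,1)$, depending only on the graph, with
\[
\|x^0(k)-w_0(k)\one\|\le C\hat\zeta_k,\qquad\hat\zeta_k=\sum_{j=s+1}^k\beta^{k-j}\zeta_j.
\]
For $s+2\le k\le t$, \eqref{eq:pair} and \eqref{eq:balanced} also give $\|g^h-w_h\chi^h\|\le C\hat\zeta_k$ for every pair $h$.

At these times the stacked signal thus satisfies $|\ip{x_i}{g_i}-Q_i|\le C\hat\zeta_k^2$. Assumption \ref{as:rich} gives $\mu_{i,k}\le Ba_{i,k}$ and $1/L_{i,k}\le Bb_{i,k}$. By \eqref{eq:eps},
\[
\mu_{i,k}\|x_i\|^2+\|g_i\|^2/L_{i,k}\le C\sum_h\kappa_hw_h^2+C\hat\zeta_k^2\le C\hat\zeta_k^2.
\]
Now $\sigma=(1+\mu/L)\ip xg-\mu\|x\|^2-\|g\|^2/L$, with $1\le1+\mu/L\le2$. Using \eqref{eq:balanced} and applying the Cauchy--Schwarz inequality to $\hat\zeta_k$, we get for $s+2\le k\le t$
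\begin{equation}\label{eq:deficit}
\sigma_{i,k}\ge\tfrac12\omega_k\ind_{i=o(k)}-F_k(\omega),\qquad F_k(\omega)=C_1\sum_{j=s+1}^k\beta^{k-j}(\epsilon_j^2+\omega_j^2).
\end{equation}
The constant $C_1$ does not depend on $\omega$. At the times $s,\dots,s+n$ the signal is bounded by a constant, so its slacks there are at least $-C$.

\emph{Step 5: covering the deficits.} With $c_1$ from Lemma \ref{le:relay}(iii), we seek $\omega$ such that
\begin{equation}\label{eq:fixed}
\omega_k=\begin{cases}\dfrac2{c_1}\big(F_{k+n}(\omega)+\delta\ind_{k=t-n}\big),&s<k\le t-n,\\[1ex]0,&t-n<k\le t.\end{cases}
\end{equation}
The right-hand sides are nonnegative and continuous in $\omega$. Their sum is at most $C_2\big(\delta+(\sum_k\omega_k)^2\big)$, with $C_2\ge1$ independent of the window. Fix $\delta=(2C_2)^{-2}$. The right-hand side of \eqref{eq:fixed} then maps the simplex
\[
\Big\{\omega\ge0:\ \sum_k\omega_k\le\frac1{2C_2}\Big\}
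\]
into itself. Brouwer's theorem provides a solution, and its sum is at most $1/2$ as Step 1 requires.

Build the signal with this $\omega$. For each $k\in(s,t-n]$, stack onto it the signal of Lemma \ref{le:relay}(iii) that starts at $(o(k),k)$, scaled by $\sqrt{\omega_k/2}$. This spends the surplus of the hub and gives every node slack $c_1\omega_k/2$ at time $k+n$. By \eqref{eq:deficit} and \eqref{eq:fixed}, the resulting slacks are at least $\delta\ind_{k=t}$ for $k>s+n$. They are at least $-C$ for $s\le k\le s+n$.

Finally, Lemma \ref{le:relay}(ii) gives $R(s,k)\ge c^{k-s}$, so the deficits at times $s+1,\dots,s+n$ can be covered at a constant cost at time $s$. We obtain a signal that vanishes before $s$ and has $\sigma_{i,k}\ge\delta\ind_{k=t}-C\ind_{k=s}$. Hence $R(s,t)\ge\delta/C$. \hfill$\square$

\end{document}
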